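# Optimality of Quasi Linear Codes at High Resolution: The Shaping Penalty in Multi-Terminal Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear code is shaped to a non-uniform distribution, a sum of codewords costs more to describe than one codeword. We prove converses, valid for arbitrary codes, that match this penalty exactly at high resolution. For finite alphabets, high resolution means that the conditional entropy of the reconstructions given the source is below a fixed positive threshold. We bound the rates of two reconstructions and their sum, when no two of the three have a common part. Over the binary field, the bound is the full rate region. For any number of reconstructions with full joint support and minimal joint rate, shaped quasi linear codes with block indices achieve every achievable rate vector. For $l$ independent, separately quantized, unit-variance Gaussian sources, the least rate of the sum is $\frac12\log(l/D)$ at small distortion $D$. Finally, for $\mathrm{SNR}\ge7$, the largest common rate at which the real sum of two codewords can be decoded in Gaussian noise is $\frac12\log(\frac12+\mathrm{SNR})$.

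## I. Introduction

Since the work of Körner and Marton [2], algebraic codes have been used to make sums of codewords cheap to describe. This has given gains in distributed source coding [3], multiple-descriptions (MD) coding [4] and relaying [5], [6].

The gain is reduced when the reconstructions are not uniform. Suppose that independent sources $X_1,X_2$ are quantized to $V_1,V_2$ through identical test channels. Using the typical words of a linear code, each quantizer has rate $I(X_1;V_1)$, and the sum has rate
$$I(X_1;V_1)+\big[H(V_1+V_2)-H(V_1)\big].$$
We call the bracketed term the *shaping penalty*. For Gaussian sources and lattices, it is half a bit per sample.

Shirani, Heidari and Pradhan [1] asked how closure under addition trades off against covering. They introduced Quasi Linear Codes (QLC's), which are subsets of linear codes, and derived covering bounds for them. They also argued that these bounds are tight for their ensemble, by applying the source coding converse to the sum. For an arbitrary code, that argument gives only $I(X;V_1+V_2)$. Two questions remain: (i) can some other code pay a smaller shaping penalty, and (ii) can some other code attain a trade-off that no subset of a random linear code attains?

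We show that the answer to both is no at high resolution, in the settings below. High resolution is a fixed range of parameters, and the results are exact throughout that range.

1. For two reconstructions and their sum, with no pairwise common part, three mutual covering bounds hold for every code. Together with the single-user bounds they give the whole rate region over $\mathbb F_2$. Over $\mathbb F_q$ they are tight wherever the additional covering bound of linear codes is met (Theorem 1).
2. For any number of reconstructions with full joint support and minimal joint rate, shaped QLC's are optimal for all linear combinations at once (Theorem 2). Here we allow correlated block indices, which are more general than the single-letter indices analyzed in [1].
3. For $l$ independent, separately quantized Gaussian sources, the penalty is $\frac12\log l$. This holds for rate-optimal quantizers above $0.695$ bits per sample. At smaller distortion it holds whatever the quantizer rates are (Theorem 3).
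4. For two users with $\mathrm{SNR}\ge7$, the lattice rate of [5], [6] is optimal if the receiver must decode the real sum of the codewords (Theorem 4).

To our knowledge, matching converses were not previously available for these problems. Zhu and Gastpar [7] computed typical sumsets of random linear codes. Tao [8] proved that adding two i.i.d. variables of large entropy in a torsion-free group gains almost half a bit in total, whereas we need half a bit per dimension. A low-distortion regime of the Berger–Tung problem is studied in [9].

Our converses use an artificial observation of the codewords, in the spirit of the auxiliary receivers of [10]. We also use telescoping comparisons of channels [11], random restrictions to a uniform component [12], MMSE scaling [13], and transportation inequalities as in [14].

Section II gives the notation, and Section III defines the codes. Section IV proves the inequalities for arbitrary codes. Section V derives the four theorems, and Section VI concludes.

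## II. Notation

Logarithms are natural unless bits are mentioned, and $q$ is prime. The source $X$ has a finite alphabet, except in the Gaussian sections. The reconstruction $V=(V_1,\dots,V_l)$ is a column vector in $\mathbb F_q^l$. Boldface denotes a block of $n$ letters, and $V(i)$ is the $i$th letter of $\mathbf V$.

For a subspace $L\subset\mathbb F_q^l$, $LV$ is the list of linear combinations given by a basis of $L$, and $c_L\triangleq\dim L\cdot\log q$. A sum of $l$ independent copies of a scalar variable $V$ is written $V^{\otimes l}$. Two variables have *no common part* if every variable that is a function of each of them is constant. The norm $\|\cdot\|$ is the $\ell_1$ norm for measures and the Euclidean norm for real vectors.

We compare the actual law of a code with a memoryless *reference model*. Let $\Delta(A)$ be the Kullback–Leibler divergence of the actual law of $A$ from its reference law, and let $\Delta(A|B)\triangleq\Delta(A,B)-\Delta(B)\ge0$. Processing does not increase $\Delta$. If $A$ and $C$ are independent given $B$ in the reference model, then
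$$\Delta(A|B,C)=\Delta(A|B)+I(A;C|B),\tag{1}$$
where the mutual information is taken under the actual law.

## III. Codebook Structures

### A. Arbitrary Covering Codes

**Definition 1.** An encoder maps an i.i.d. block $\mathbf X$ to a block $\mathbf V$. Its *average law* is $\frac1n\sum_iP_{X(i)V(i)}$. A sequence of encoders *covers* $P_{XV}$ if the average laws converge to $P_{XV}$. Rates $(R_L)$ are *achievable* if some such sequence satisfies $\limsup\frac1nH(L\mathbf V)\le R_L$ for every $L$.

*Remark 1.* Every covering pair of codes in the sense of [1] gives such a sequence. Lower bounds on $H(L\mathbf V)$ apply to the sizes of codebooks and of their sumsets. By Fano's inequality, they also apply to any description from which $L\mathbf V$ is recovered.

*Remark 2.* We may assume that all letters of $\mathbf V$ lie in the support of $P_V$. The expected number of other letters is $o(n)$, so replacing them changes each entropy by $o(n)$.

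### B. Shaped Quasi Linear Codes

**Definition 2.** Let $\mathsf U$ be a set of $l\times k$ matrices over $\mathbb F_q$, let $G$ be a $k\times n$ generator matrix, and let $\mathbf b$ be an $l\times n$ dither. The *shaped QLC* consists of the $P_V$-typical words in $\{\mathbf uG+\mathbf b:\mathbf u\in\mathsf U\}$.

We take $G,\mathbf b$ independent and uniform. The index set $\mathsf U$ is a type class of a random $l\times d$ matrix $U$. Let $\Gamma$ be the closed convex cone generated by the vectors $(H(LU))_L$, over all $d$ and $U$. It depends only on $q$ and $l$.

The next lemma extends the second moment argument of [1].

**Lemma 1.** (a) Suppose that $u\in\Gamma$ satisfies
$$u(L)\ge c_L-H(LV|X)\qquad\text{for all }L.\tag{2}$$
Then shaped QLC's achieve all rates with
$$R_L\ge u(L)-c_L+H(LV)\qquad\text{for all }L.\tag{3}$$

(b) Let $V$ be scalar. For $l$ independent copies of $X$, there are separate encoders, each covering $P_{XV}$ at rate $I(X;V)$, whose outputs have a sum of rate at most $H(V^{\otimes l})-H(V|X)$.

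*Proof.* (a) By concatenating independent index variables and adding a short uniform block, we may assume that $u(L)=\kappa H(LU)$ and that (2) is strict for $L\ne0$. Let $\mathsf U$ be a type class of length $\lceil\kappa n\rceil$ whose type tends to the law of $U$. For typical $\mathbf x$, let $\mathsf T$ be a conditional type class with joint type $P_{XV}+o(1)$, chosen according to the type of $\mathbf x$. On each of these two sets, the fibers of $L$ have equal size.

Let $N$ count the $\mathbf u\in\mathsf U$ with $\mathbf uG+\mathbf b\in\mathsf T$. If $\mathbf u-\mathbf u'$ has left kernel $L$, the two codewords are uniform on the pairs that agree under $L$. There are at most $|\mathsf U|^2/|L\mathsf U|$ such index pairs. Hence
$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le1+\sum_{L\ne0}\frac{e^{nc_L}}{|L\mathsf U|\,|L\mathsf T|}\to1 .$$
So the encoder finds a codeword in $\mathsf T$ with probability tending to one. Otherwise it outputs a fixed word.

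The expected number of typical words in $L(\mathsf UG+\mathbf b)$ is at most $e^{n(u(L)-c_L+H(LV))+o(n)}$. Markov's inequality gives a code achieving (3).

(b) Give the encoders a common $G$ and independent dithers. Take $\mathsf U=\mathbb F_q^k$ with $\frac kn\log q\to\log q-H(V|X)+\delta$. Each encoder chooses uniformly among its $N$ successful indices.

For fixed $G$, every word has the same expected multiplicity over the dither. Thus, given $G$ and $\mathbf x$, the output law is within $\mathbb E|1-N/\mathbb EN|=o(1)$ of the uniform law on $\mathsf T$, on average over $G$. The outputs are independent given $G$, so their sum is typical for $V^{\otimes l}$ with probability tending to one.

The sum lies in a coset with a uniform dither. With probability tending to one, that coset has at most $e^{n(H(V^{\otimes l})-H(V|X)+2\delta)}$ typical words. The individual rates follow as in (a). Fix all the randomness and let $\delta\to0$. ∎

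## IV. Fundamental Properties of Arbitrary Codes

### A. Mutual Covering Bounds

In this subsection we fix one encoder of any blocklength. Let $P_{XV}$ be its average law, and let the reference model be i.i.d. $P_{XV}$. For any function $A$ of $(X,V)$ we then have $\Delta(\mathbf A)=nH(A)-H(\mathbf A)$. In particular, for any function $C$ of $V$,
$$\Delta(\mathbf X)=0,\qquad\Delta(\mathbf C,\mathbf X)\le nH(C|X),\qquad\Delta(\mathbf X|\mathbf V)=I(\mathbf X;\mathbf V)-nI(X;V).\tag{4}$$

We call $P_{XV}$ *$(p_0,\epsilon)$-fine* if $P_V(v)>p_0$ on its support and $H(V|X)<\epsilon$. The first lemma shows that the source controls every coarse observation of a fine code.

**Lemma 2.** For $p_0,\beta\in(0,1)$ there is $\epsilon>0$ with the following property. Let $P_{XV}$ be $(p_0,\epsilon)$-fine, and let $C$ be a function of $V$. Let $O$ be the output of a channel with input $V$ such that
$$\Delta(O|C)\le(1-\beta)\Delta(V|C)\tag{5}$$
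for every actual law of one letter on the support of $P_V$. If this channel is applied memorylessly to $\mathbf V$, then
$$\Delta(\mathbf C,\mathbf O)\le\Delta(\mathbf C,\mathbf X)+\Delta(\mathbf X|\mathbf V).\tag{6}$$

*Proof. Step 1.* We need a refinement of Pinsker's inequality (cf. [15]). If $\mu$ has an atom of mass at least $1-\eta$, then
$$\|\nu-\mu\|^2\le\omega(\eta)\,\mathrm{KL}(\nu\|\mu),\qquad\text{where }\omega(\eta)\to0\text{ as }\eta\to0.\tag{7}$$
To prove it, put $d=\frac12\|\nu-\mu\|$. Some event $E$ that misses the atom has $|\nu(E)-\mu(E)|=d$. Let $d_0=(\log(1/\eta))^{-1/2}$, which exceeds $\eta$. If $d\le d_0$, the binary divergence on $E$ is at least $d^2/(2d_0+2\eta)$. If $d>d_0$, then $\nu(E)>d_0$, and it is at least $d_0\log(1/\eta)-\log2$. These two bounds give (7).

*Step 2.* We show that, for small $\epsilon$, every single-letter law $Q\ll P_{XV}$ satisfies
$$(1-\beta)\Delta(V|C)\le\Delta(X|C)+\Delta(X|V).\tag{8}$$
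Let $\hat V$ be the most likely value of $V$ given $(X,C)$ under $P$. Its error probability is at most $H(V|X)$, and so at most $\eta=\epsilon/p_0$ given each value of $V$. Conditioning on a value of $C$ preserves this bound and the lower bound $p_0$. We may therefore take $C$ constant. By data processing, we may also replace $X$ with $\hat V$.

Let $T$ be the reference transition matrix from $V$ to $\hat V$. Put $\delta=Q_V-P_V$ and write $Q_{\hat V}-P_{\hat V}=\delta T+e$. Then
$$\|\delta T-\delta\|\le2\eta\|\delta\|,\qquad\|P_{\hat V}-P_V\|\le2\eta,\qquad\|e\|^2\le\omega(\eta)\Delta(\hat V|V),$$
where the last bound uses (7) and Jensen's inequality. Taylor's formula gives
$$\mathrm{KL}(a\|b)=\sum_v(a_v-b_v)^2\,k(a_v,b_v),\qquad k(x,y)=\int_0^1\frac{(1-s)\,ds}{y+s(x-y)}.$$
The function $k$ is bounded and uniformly continuous on $[0,1]\times[p_0/2,1]$. So there is $\theta>0$, depending only on $p_0$ and $\beta$, such that for all small $\eta$ the condition $\|e\|\le\theta\|\delta\|$ implies
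$$|\Delta(\hat V)-\Delta(V)|\le\tfrac\beta2\|\delta\|^2\le\beta\Delta(V).$$
This gives (8). If instead $\|e\|>\theta\|\delta\|$, then
$$\Delta(V)\le\frac{\|\delta\|^2}{p_0}\le\frac{\omega(\eta)}{\theta^2p_0}\,\Delta(\hat V|V),$$
which gives (8) once $\eta$ is small.

*Step 3.* Let $S_i$ consist of all letters of $\mathbf C$ except the $i$th, the letters of $\mathbf O$ before $i$, and the letters of $\mathbf X$ after $i$. In the reference model, letter $i$ is independent of $S_i$. Telescoping, and applying (5) and (8) for each value of $S_i$, we get
$$\begin{aligned}\Delta(\mathbf C,\mathbf O)-\Delta(\mathbf C,\mathbf X)&=\sum_i\big[\Delta(O(i)|C(i),S_i)-\Delta(X(i)|C(i),S_i)\big]\\&\le\sum_i\Delta(X(i)|V(i),S_i).\end{aligned}$$
By (1), and since $\mathbf O$ is independent of $\mathbf X$ given $\mathbf V$, the $i$th term is at most $\Delta(X(i)|\mathbf V,X(i+1),\dots,X(n))$. These terms add up to $\Delta(\mathbf X|\mathbf V)$. ∎

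We can now prove a converse to the mutual covering lemma.

**Lemma 3.** For every $p_0$ there is $\epsilon>0$ with the following property. If $P_{XV}$ is $(p_0,\epsilon)$-fine and $A,B$ are functions of $V$ with no common part, then
$$H(\mathbf A)+H(\mathbf B)\ge n\big[H(A)+H(B)-H(V|X)\big].\tag{9}$$

*Proof.* Let $O$ show a fair coin, together with $A$ if the coin is 0 and $B$ if it is 1. For any law $Q$ of one letter,
$$\Delta(O)=\Delta(V)-\tfrac12\big[\Delta(V|A)+\Delta(V|B)\big].$$
Let $\delta=Q-P_V$. Let $\Pi_A$ be the linear map that keeps the $A$-marginal of a measure and replaces its conditional part with $P_{V|A}$. Pinsker's inequality gives $\Delta(V|A)\ge\frac12\|\delta-\Pi_A\delta\|^2$, and similarly for $B$.

If $\delta=\Pi_A\delta=\Pi_B\delta$, then $\delta/P_V$ is a function of $A$ and also of $B$. It is therefore constant, and so $\delta=0$. By homogeneity and compactness,
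$$\Delta(V|A)+\Delta(V|B)\ge c\|\delta\|^2\ge cp_0\Delta(V),$$
where $c>0$ depends only on $p_0$. Thus (5) holds with $C$ constant. Lemma 2 and (4) give $\Delta(\mathbf O)\le\Delta(\mathbf X|\mathbf V)$.

Let $J$ be the set of positions where $B$ is shown. The pair $(\mathbf O,\mathbf A_J)$ determines $\mathbf A$. In the reference model, $\mathbf A_J$ is independent of $\mathbf B$ given $\mathbf O$. By (1) and data processing,
$$\Delta(\mathbf A)\le\Delta(\mathbf O)+\Delta(\mathbf A_J|\mathbf O,\mathbf B)\le\Delta(\mathbf O)+\Delta(\mathbf V)-\Delta(\mathbf B).$$
Hence $\Delta(\mathbf A)+\Delta(\mathbf B)\le\Delta(\mathbf X,\mathbf V)\le nH(V|X)$, which is (9). ∎

### B. The Addition of Real Codes

Let $\mathbf Z_t$ denote $\mathcal N(0,tI_n)$ noise, independent of everything else. The reference model is now Gaussian. For a finite-valued $\mathbf U$ with reference law $\mathcal N(0,pI_n)$, define
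$$\Delta^*(\mathbf U)\triangleq\frac n2\log(2\pi p)+\frac{\mathbb E\|\mathbf U\|^2}{2p}-H(\mathbf U).\tag{10}$$
This is the formula for $\Delta$, with discrete entropy in place of differential entropy.

**Lemma 4.** Let $\mathbf U,\mathbf U'$ be independent and finite-valued. In the reference model, let them be independent with laws $\mathcal N(0,pI_n)$ and $\mathcal N(0,p'I_n)$. For $t>0$, put
$$b=1+t/p,\qquad\mathbf W=\mathbf U+\mathbf U',\qquad\mathbf O=\mathbf U+b\mathbf U'+\mathbf Z_t.$$
Then
$$\Delta^*(\mathbf W)\le\Delta^*(\mathbf U)+\Delta(\mathbf O)-\Delta(\mathbf U+\mathbf Z_t)-\Delta(\mathbf O|\mathbf W).\tag{11}$$

*Proof.* Conditioning on $\mathbf U'$ gives $H(\mathbf W|\mathbf O)\ge H(\mathbf U|\mathbf U+\mathbf Z_t)$. Equivalently,
$$H(\mathbf W)+h(\mathbf O|\mathbf W)-h(\mathbf O)\ge H(\mathbf U)+h(\mathbf Z_t)-h(\mathbf U+\mathbf Z_t).\tag{12}$$
The choice of $b$ gives
$$\mathbf W-\mathbf O/b=\mathbf U-\frac p{p+t}(\mathbf U+\mathbf Z_t).$$
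In the reference model, this vector is independent of $(\mathbf U+\mathbf Z_t,\mathbf U')$. The reference densities therefore satisfy $\varphi(\mathbf w|\mathbf o)=\varphi(\mathbf u|\mathbf u+\mathbf z)$ at every point. By Bayes' rule,
$$\frac{\varphi(\mathbf w)\,\varphi(\mathbf o|\mathbf w)}{\varphi(\mathbf o)}=\frac{\varphi(\mathbf u)\,\varphi(\mathbf z)}{\varphi(\mathbf u+\mathbf z)}.$$
Take $-\mathbb E\log$ of both sides under the actual law and subtract (12). ∎

To bound $\Delta(\mathbf O)$, we use a consequence of the convexity of divergence. For any coupling of $\mathbf A$ and $\mathbf B$,
$$\mathrm{KL}(P_{\mathbf A+\mathbf Z_s}\|P_{\mathbf B+\mathbf Z_s})\le\frac{\mathbb E\|\mathbf A-\mathbf B\|^2}{2s}.\tag{13}$$

**Lemma 5.** Let $\mathbf V$ be a finite-valued function of $\mathbf X\sim\mathcal N(0,I_n)$ with $\mathbb E\|\mathbf X-\mathbf V\|^2\le nD$. Put $\gamma=\frac1nH(\mathbf V)-\frac12\log\frac1D$. Then $\gamma\ge0$, and there is $\mathbf N\sim\mathcal N(0,DI_n)$, independent of $\mathbf V$, with
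$$\mathbb E\|\mathbf V+\mathbf N-\mathbf X\|^2\le2nD\gamma .$$

*Proof.* The conditional law of $\mathbf X-\mathbf V$ given $\mathbf V$ has average divergence at most $\frac n2\log(2\pi eD)-h(\mathbf X|\mathbf V)=n\gamma$ from $\mathcal N(0,DI_n)$. Talagrand's inequality [16] states that any law can be coupled to $\mathcal N(0,DI_n)$ with mean squared distance at most $2D$ times its divergence from that Gaussian. Apply it for each value of $\mathbf V$. ∎

## V. Optimality in Multi-Terminal Problems

### A. Three Descriptions

We use the arrangement of the example in [1]. One encoder sees the source. Decoders 1 and 2 output $\mathbf V_1$ and $\mathbf V_2$, and decoder 3 must output $\mathbf V_3=\mathbf V_1+\mathbf V_2$. Other nonzero coefficients are covered by scaling. Let $R_1,R_2,R_3$ be the three rates.

**Theorem 1.** For every $p_0$ there is $\epsilon>0$ with the following property. Let $P_{XV_1V_2}$ be $(p_0,\epsilon)$-fine, and suppose that no two of $V_1,V_2,V_3$ have a common part. Then every achievable triple satisfies
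$$R_j\ge I(X;V_j),\qquad R_i+R_j\ge H(V_i)+H(V_j)-H(V_1,V_2|X)\quad(i\ne j).\tag{14}$$
Conversely, shaped linear codes achieve every triple that satisfies (14) and
$$\min_j\{H(V_j)-R_j\}\le H(\alpha_1V_1+\alpha_2V_2|X)\qquad\text{for all }(\alpha_1,\alpha_2)\ne(0,0).\tag{15}$$
For $q=2$, condition (15) follows from (14), so (14) is the rate region.

*Proof.* Take $\epsilon$ from Lemma 3, reduced so that $\epsilon\le p_0/3$. The first bound in (14) is the usual source coding converse. By Remark 2, for large $n$ the average laws are $(p_0,\epsilon)$-fine, and their $V$-marginals have the same support as $P_V$. Lemma 3 gives the second bound.

For achievability, put $\rho_j=\max\{H(V_j)-R_j,0\}$. Then $\rho_j\le H(V_j|X)$ and $\rho_i+\rho_j\le H(V|X)<\log q$. Relabel the three linear forms so that $\rho_1\le\rho_2\le\rho_3$. Choose independent index letters as follows:

- A fraction $\rho_1/\log q$ are zero.
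- For $j=2,3$, a fraction $(\rho_j-\rho_1)/\log q$ are uniform on the kernel of form $j$.
- The rest are uniform on $\mathbb F_q^2$.

For the resulting $u\in\Gamma$, the value of $c_L-u(L)$ is $\rho_j$ for form $j$. It is $\rho_1$ for every other one-dimensional $L$, and $\rho_2+\rho_3$ for $L=\mathbb F_q^2$. So (2) holds, and Lemma 1(a) applies. Over $\mathbb F_2$ there are no other nonzero forms, which proves the last claim. ∎

The condition on common parts holds whenever $P_V$ has full support. It also holds when $V$ has support $\{0,1\}\times\{0,2\}$ in $\mathbb F_3^2$, which corresponds to the ternary sum in [1].

**Corollary 1.** Let $X_1,X_2$ be independent, and let $P=P_{X_1V_1}\times P_{X_2V_2}$ satisfy the hypotheses of Theorem 1. Consider all encoders for which each $\mathbf V_j$ covers $P_{X_jV_j}$ at rate $I(X_j;V_j)$. The least rate of $\mathbf V_1+\mathbf V_2$ is
$$\max_{j=1,2}\big\{I(X_j;V_j)+H(V_1+V_2)-H(V_j)\big\}.$$

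*Proof.* Any limit point $Q$ of the joint average laws satisfies $I_Q(X;V)\le I(X_1;V_1)+I(X_2;V_2)$. This forces $Q_{X|V}=P_{X_1|V_1}P_{X_2|V_2}$. That channel is injective on input laws, because the matrix $T$ in the proof of Lemma 2 is strictly diagonally dominant. Since $Q_X=P_X$, we get $Q=P$.

The lower bound now follows from (14). At the stated rate, (14) and (15) both hold, because $V_1$ and $V_2$ are independent given $X$. ∎

*Example.* Quantize two independent binary symmetric sources at rate $1-h_b(D)$ bits each, with small Hamming distortion $D$. The least rate of $\hat{\mathbf X}_1\oplus_32\hat{\mathbf X}_2$ is exactly $\frac32-h_b(D)$ bits.

*Remark 3.* Some resolution condition is necessary. If $V$ is independent of $X$, constant codewords achieve zero rates, while (14) would require $R_i+R_j\ge I(V_i;V_j)$. The numerical example in [1] uses a coarse test channel, and we make no claim about it.

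### B. General Linear Combinations

Condition (15) is the covering bound that QLC's were designed to relax. The next theorem shows that no code relaxes it further, when the joint rate is minimal.

**Theorem 2.** For every $q,l,p_0$ there is $\epsilon>0$ with the following property. Let $P_{XV}$ be $(p_0,\epsilon)$-fine, with $P_V$ of full support on $\mathbb F_q^l$. A rate vector with $R_{\mathbb F_q^l}=I(X;V)$ is achievable if and only if (2) and (3) hold for some $u\in\Gamma$. In particular, shaped QLC's achieve every such achievable vector.

*Proof.* Sufficiency is Lemma 1(a). For necessity, use the average law of the $n$th encoder as the reference. By (4) and the assumption on the joint rate, $\Delta(\mathbf X|\mathbf V)=o(n)$.

Let $O$ erase the letter $v$ with probability $p_0q^{-l}/P_V(v)$ and show it otherwise. In the reference model, an erased letter is uniform on $\mathbb F_q^l$. Under the actual law, the expected number of erasures is $np_0$. Define
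$$u_n(L)=\frac1nH(L\mathbf V|\mathbf O)+(1-p_0)c_L .$$
This vector lies in $\Gamma$, since it is a nonnegative combination of entropy vectors. Moreover,
$$\Delta(L\mathbf V|\mathbf O)=n\big(c_L-u_n(L)\big).$$

The channel to $O$ is a degraded version of an erasure channel with erasure probability $\beta=p_0q^{-l}$. So (5) holds for every $C$. With $C=LV$, Lemma 2 and (4) give
$$n\big(c_L-u_n(L)\big)\le\Delta(L\mathbf V,\mathbf O)\le nH(LV|X)+o(n).$$
With $C$ constant, they give $\Delta(\mathbf O)=o(n)$. Therefore
$$nH(LV)-H(L\mathbf V)=\Delta(L\mathbf V)\le n\big(c_L-u_n(L)\big)+o(n).$$
Any limit point of the bounded sequence $u_n$ satisfies (2) and (3). ∎

*Remark 4.* The source enters this region only through the single-letter quantities $H(LV)$ and $H(LV|X)$. We do not determine the cone $\Gamma$.

### C. Gaussian Sources

**Theorem 3.** Let $l\ge2$, and let $\mathbf X_1,\dots,\mathbf X_l$ be independent $\mathcal N(0,I_n)$ vectors. Let $\mathbf V_j$ be a finite-valued function of $\mathbf X_j$ with $\mathbb E\|\mathbf X_j-\mathbf V_j\|^2\le nD$. Put $\mathbf W=\sum_j\mathbf V_j$.

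(a) If $D\le1/(5\lceil\log_2l\rceil+6)$, then $H(\mathbf W)\ge\frac n2\log\frac lD$ for every $n$, whatever the quantizer rates are.

(b) If $D<(3-\sqrt5)/2$ and $\frac1nH(\mathbf V_j)\to\frac12\log\frac1D$ for each $j$, then $\liminf\frac1nH(\mathbf W)\ge\frac12\log\frac lD$.

(c) For every $D\in(0,1)$, there are quantizers with the rates in (b) and $\limsup\frac1nH(\mathbf W)\le\frac12\log\frac lD$.

*Proof.* Subtracting means preserves the entropies and does not increase the distortion, so assume $\mathbb E\mathbf V_j=0$. Give each $\mathbf V_j$ reference variance $P=1-D$. Take $\gamma_j$ and $\mathbf N_j$ from Lemma 5, independently over $j$, and let $\bar\gamma$ be the average of the $\gamma_j$. The second moments in (10) cancel, which gives
$$H(\mathbf W)=\frac n2\log\frac lD+n\bar\gamma-\Big[\Delta^*(\mathbf W)-\frac1l\sum_j\Delta^*(\mathbf V_j)\Big].\tag{16}$$

(a) Build $\mathbf W$ in $m=\lceil\log_2l\rceil$ steps. Each step passes from the first $k$ summands to the first $k'=\min(2k,l)$. Apply Lemma 4 with $t=p=kP$, so that $b=2$. Then
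$$\mathbf O=\sum_{j\le k'}a_j\mathbf V_j+\mathbf Z_{kP},$$
where $a_j=1$ for $j\le k$ and $a_j=2$ otherwise. Note that $\sum a_j^2\le5k$.

Put $s=kP-D\sum a_j^2\ge k(1-6D)$. The actual law of $\mathbf O$ is that of $\sum a_j(\mathbf V_j+\mathbf N_j)+\mathbf Z_s$. Its reference law is that of $\sum a_j\mathbf X_j+\mathbf Z_s$. The errors $\mathbf V_j+\mathbf N_j-\mathbf X_j$ are independent and centered, so (13) gives
$$\Delta(\mathbf O)\le\frac{nD\sum_ja_j^2\gamma_j}{k(1-6D)}.$$
Add (11) over the steps, dropping its two subtracted terms, and average over the cyclic orderings of the sources. The bracket in (16) is then at most $5mD\,n\bar\gamma/(1-6D)$. By the assumption on $D$, this is at most $n\bar\gamma$.

(b) Apply Lemma 4 with $\mathbf U=\mathbf V_1$, $\mathbf U'=\sum_{j\ge2}\mathbf V_j$ and $t=D+s$. Then $b=(1+s)/(1-D)$. The assumption says that $D<(1-D)^2$, so we can fix $s>0$ with $b^2D\le1$.

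Write $\approx$ when two laws can be coupled with mean squared distance $o(n)$. Lemma 5 gives $\mathbf V_j+\mathbf Z_D\approx\mathbf Z_1$. For $v\ge1$, split $\mathbf Z_v$ into independent parts of variances $b^2D$ and $v-b^2D$. This gives
$$\mathbf Z_v+b\mathbf V_j\approx\mathbf Z_{v+b^2P}.$$
Adding the summands one at a time, we obtain
$$\mathbf V_1+\mathbf Z_D+b\mathbf U'\approx\mathbf Z_{1+(l-1)b^2P}.$$
The remaining noise $\mathbf Z_s$ and (13) give $\Delta(\mathbf O)=o(n)$. The same argument applies with any $\mathbf V_j$ in place of $\mathbf V_1$. So the bracket in (16) is at most $o(n)$.

(c) Take $V=(1-D)X+E$, with independent $E\sim\mathcal N(0,D(1-D))$. Round $V$ to $\bar V\in\tau\mathbb Z$. Then $I(X;\bar V)\le\frac12\log\frac1D$, and
$$H(\bar V|X)+\log\tau\ge h(E),\qquad H(\bar V^{\otimes l})+\log\tau\le\tfrac12\log\!\big(2\pi e\,(l\,\mathbb E\bar V^2+\tau^2/12)\big).$$
As $\tau\to0$, the distortion tends to $D$, and the resulting upper bound on $H(\bar V^{\otimes l})-H(\bar V|X)$ tends to $\frac12\log\frac lD$.

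Clip $\bar V$ and quantize $X$ to finite alphabets, with arbitrarily small loss. Embed $\bar V/\tau$ in a prime field large enough that sums do not wrap around, and apply Lemma 1(b). Starting from a slightly smaller $D$ meets the distortion constraint exactly. ∎

*Remark 5.* The order $1/\log l$ in (a) is best possible. Use the quantizers of (c) with distortion $D/2$ on a fraction $1-D/2$ of the samples, and output zero elsewhere. The sum then has rate at most $(1-\frac D2)\frac12\log\frac{2l}D$. This is less than $\frac12\log\frac lD$ when $2/\log_2l\le D<1$.

For $l=2$, the threshold $0.381\ldots$ in (b) cannot be raised above $\frac12$. Beyond that point, sending both indices is cheaper.

### D. The Penalty in Channel Coding

Two users map independent uniform messages of rate $R$ injectively to codewords $\mathbf U_1,\mathbf U_2$ of average power at most one. A receiver sees $\mathbf Y=\mathbf W+\mathbf Z_N$, where $\mathbf W=\mathbf U_1+\mathbf U_2$. It must recover $\mathbf W$ with vanishing error probability.

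Nested lattice codes achieve every rate below $\frac12\log(\frac12+\frac1N)$ for the modulo sum [5], [6]. At these rates, the receiver can also recover the real sum [17]. The cut-set bound is $\frac12\log(1+\frac1N)$.

**Theorem 4.** If $1/N\ge7$, the supremum of achievable rates is $\frac12\log(\frac12+\frac1N)$.

*Proof.* Only the converse is needed. Center the codewords, and give each reference variance one. Let $\mathbf T=\mathbf U_2-\mathbf U_1$, which is independent of $\mathbf W$ in the reference model. Define
$$d_j=\Delta(\mathbf U_j+\mathbf Z_{1/5}),\qquad f(v)=\Delta(\mathbf T+\mathbf Z_v|\mathbf W).$$
By data processing, $f$ is nonincreasing. We apply Lemma 4 twice.

First take $t=2$. Then
$$\mathbf O=2\mathbf W+\mathbf T+\mathbf Z_2\overset{d}{=}(\mathbf U_1+\mathbf Z_{1/5})+3(\mathbf U_2+\mathbf Z'_{1/5}).$$
The Shannon–Stam inequality $h(\sqrt\lambda\,\mathbf A+\sqrt{1-\lambda}\,\mathbf B)\ge\lambda h(\mathbf A)+(1-\lambda)h(\mathbf B)$ for independent vectors [18] gives $\Delta(\mathbf O)\le\frac1{10}d_1+\frac9{10}d_2$. Hence
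$$\Delta^*(\mathbf W)\le\Delta^*(\mathbf U_1)+\tfrac1{10}d_1+\tfrac9{10}d_2-f(2).\tag{17}$$

Next take $t=1/5$. We can write
$$\mathbf O=\tfrac{11}{10}\mathbf Y+\tfrac1{10}(\mathbf T+\mathbf Z_v),\qquad v=20-121N\ge2 .$$
By data processing and (1),
$$\Delta(\mathbf O)\le\Delta(\mathbf Y)+\Delta(\mathbf T+\mathbf Z_v|\mathbf Y)\le\Delta(\mathbf Y)+f(2).$$
Hence
$$\Delta^*(\mathbf W)\le\Delta^*(\mathbf U_1)+\Delta(\mathbf Y)+f(2)-d_1.\tag{18}$$

Add (17) and (18), and average with the same inequality for the exchanged users. The terms $f(2)$, $d_1$ and $d_2$ cancel. By (10), what remains is an entropy power inequality for discrete vectors:
$$H(\mathbf W)\ge\tfrac12\big[H(\mathbf U_1)+H(\mathbf U_2)\big]+\tfrac n2\log2-\tfrac12\Delta(\mathbf Y).\tag{19}$$
On the other hand, Fano's inequality and the power constraint give
$$H(\mathbf W)\le I(\mathbf W;\mathbf Y)+o(n)\le\tfrac n2\log\!\big(1+\tfrac2N\big)-\Delta(\mathbf Y)+o(n).$$
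Since $H(\mathbf U_j)=nR$ and $\Delta(\mathbf Y)\ge0$, the theorem follows. ∎

*Remark 6.* Theorem 4 does not settle the problem in which the receiver needs only a modulo sum of the messages.

## VI. Conclusion

In the settings studied here, the shaping penalty at high resolution is a limit on all codes. Shaped linear codes attain the binary three-rate region. At minimal joint rate and full support, shaped QLC's with block indices attain the whole trade-off among linear combinations. For independent Gaussian sources at small distortion, the penalty is exactly $\frac12\log l$. The finite-alphabet thresholds were not computed explicitly, and the trade-off at low resolution remains open.
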